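# THE APPROXIMABILITY OF THE GENERAL $p$-MAXISUM PROBLEM ON GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general (nonhomogeneous) $p$-Maxisum problem, $p$ facilities are placed on a graph with $n$ nodes so as to maximize a nonnegatively weighted sum of distances. Several facilities may share a point. Tamir showed that on a single edge this model already contains the maximum cut problem. On every graph, a random choice between the two ends of a diameter gives a $\frac12$-approximation. We ask how far this ratio can be improved.

We give a deterministic polynomial algorithm with ratio $\frac12+\Omega((\log\log n)^2/\log n)$. It applies to the discrete model, where the facilities are at nodes, and to the continuous model. Under the Unique Games Conjecture, the order of the second term is best possible in the discrete model, and best possible up to a factor $(\log\log n)^2$ in the continuous model. For graphs with no $K_h$ minor we obtain the ratio $\frac12+\Omega(1/\log h)$.

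**Key words.** location theory, obnoxious facilities, approximation algorithms, maximum cut

**AMS(MOS) subject classifications.** 90B80, 68W25, 68Q17, 05C12

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with nodes $v_1,\dots,v_n$ and positive rational edge lengths. Write $A(G)$ for the set of all points on its edges, and $d$ for the shortest path distance on $A(G)$. Let $\alpha_{ij}$ and $\beta_{ij}$ be nonnegative rational weights.

**The $p$-Maxisum problem.** Choose points $x_1,\dots,x_p$, not necessarily distinct, to maximize

$$\sum_{i=1}^n\sum_{j=1}^p\alpha_{ij}d(v_i,x_j)+\sum_{i=1}^p\sum_{j=1}^p\beta_{ij}d(x_i,x_j).\tag{1.1}$$

The points range over $A(G)$ in the *continuous* model and over $V$ in the *discrete* model. The number $p$ is part of the input. A $\rho$-approximation is a solution whose value is at least $\rho$ times the optimum.

Tamir [22] studied this problem together with the $p$-Maximin problem, but considered approximation only for the latter. He showed that (1.1) contains the maximum cut problem when $G$ is a single edge [22, Prop. 3.2].

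The coin-tossing rule for cuts extends to all graphs. Let $a,b$ be feasible points at the largest possible distance $D$, and send each facility independently to $a$ or $b$ with equal probability. Every distance in (1.1), other than $d(x_j,x_j)$, then has expectation at least $D/2$. This gives a $\frac12$-approximation.

For cuts, Goemans and Williamson [10] raised $\frac12$ to $0.878$. How much of this gain survives when the edge is replaced by a network? We show that some gain always survives, and we determine how fast it vanishes. In the following table the hardness results assume the Unique Games Conjecture, and they hold for all sufficiently large $n$.

| Model | Attained in polynomial time (Theorem 3.5) | NP-hard to attain (Theorem 2.5) |
|---|---|---|
| discrete | $\frac12+c\,\frac{(\log\log n)^2}{\log n}$ | $\frac12+C\,\frac{(\log\log n)^2}{\log n}$ |
| continuous | $\frac12+c\,\frac{(\log\log n)^2}{\log n}$ | $\frac12+C\,\frac{(\log\log n)^4}{\log n}$ |

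Here and below, $c$ and $C$ denote positive absolute constants, and logarithms are natural. A proof of the conjecture has been announced in [20]. We keep it as an explicit hypothesis.

We know of no earlier work on the best ratio for (1.1). The closest general results concern binary constraints over a finite domain. Håstad [13] beats the random assignment by an amount that decays polynomially in the domain size. Raghavendra [21] shows that, under the same conjecture, a semidefinite program gives the optimal ratio for each fixed domain and family of constraints, but this does not evaluate the ratio.

Models that require distinct locations behave differently. They include maximum dispersion [4], [12] and maximum quadratic assignment [17]. The minimization counterpart of (1.1) is metric labeling [16].

Section 2 proves the hardness results, §3 presents the algorithm, and §4 treats graphs with an excluded minor.

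## 2. Hardness on general graphs

We need a metric in which many pairs are at distance about 2, although no independent placement achieves an average distance much above 1. We build it from the locally Euclidean metrics of Charikar, Makarychev, and Makarychev [5], [6]. Lemmas 2.1 and 2.2 adapt constructions from [3] and [6]. We include their proofs because the parameters matter.

Let $N$ be a sufficiently large integer, let $X=\{1,\dots,N\}$, and set

$$\Delta=\lceil\log^4N\rceil,\qquad L=\Big\lfloor\frac{\log N}{200\log\Delta}\Big\rfloor,\qquad \varepsilon=\frac{\lceil\log L\rceil}{L},\qquad\theta=1-\varepsilon .$$

Then $\varepsilon=\Theta((\log\log N)^2/\log N)$ and $\theta^L\le\varepsilon$. A *thread* of a graph is a path with $9L$ edges whose inner nodes have degree two in that graph.

**LEMMA 2.1.** *There is a graph $H$ on $X$, with degrees at most $2\Delta$, that has the following properties.*

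(a) *Every nonempty subgraph with at most $\sqrt N$ nodes has a thread or a node of degree at most one.*

(b) *There is a rational symmetric stochastic matrix $T$, supported on the edges of $H$ and the diagonal, whose diagonal entries are at most $\varepsilon$. All its eigenvalues except the largest have absolute value at most $\varepsilon$.*

*Proof.* Include each edge independently with probability $\Delta/N$. Put $\sigma=1/(27L)$, so that $N^{-\sigma/2}\le\Delta^{-3}$. The expected number of sets of $s\le\sqrt N$ nodes that span at least $(1+\sigma)s$ edges is at most

$$\sum_{s\le\sqrt N}\Big(\frac{eN}{s}\Big)^s\Big(\frac{e\Delta s}{N}\Big)^{(1+\sigma)s}\le\sum_{s\ge1}\big(e^3\Delta^2N^{-\sigma/2}\big)^s=o(1).$$

The Chernoff and matrix Bernstein inequalities [23] give two further properties with probability $1-o(1)$. All degrees are $\Delta+O(\sqrt{\Delta\log N})$, and the adjacency matrix is within $O(\sqrt{\Delta\log N})$ of its expectation in operator norm. Fix a graph with these two properties and with no such dense set.

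Its cycles of length at most $9L$ are node disjoint, since two that meet would form a dense set. Delete one edge from each of them, and call the result $H$. The deleted edges form a matching, so the degree and norm estimates persist. Divide the adjacency matrix of $H$ by the maximum degree, and complete each row sum to one on the diagonal. Since $\sqrt{\log N/\Delta}=o(\varepsilon)$, this proves (b).

Suppose that a subgraph with $s$ nodes and $m$ edges violates (a). None of its components is a cycle, because a cycle of $H$ has more than $9L$ edges. Suppressing the nodes of degree two leaves a multigraph with minimum degree at least three and $m'\ge m/(9L)$ edges. Hence $m-s\ge m'/3\ge\sigma m\ge\sigma s$, a contradiction. □

**LEMMA 2.2.** *Every subgraph $F$ of $H$ with at most $\sqrt N$ nodes has a random spanning forest such that*

(i) *each path of $F$ with $k\le L$ edges lies in the forest with probability $\theta^k$;*

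(ii) *any two nodes $x,y$ are connected in the forest with probability at most $\theta^{\min\{\mathrm{dist}_F(x,y),L\}}$.*

*Proof.* We use induction on the number of nodes. If $F$ has a node of degree at most one, remove it and apply the induction hypothesis. Then keep its edge, if it has one, independently with probability $\theta$.

Otherwise remove the inner nodes of a thread, and apply the induction hypothesis to the remaining graph $F^-$. Divide the thread into three parts, and each part into three blocks of $L$ edges. The parts are sampled independently of one another and of $F^-$, as follows.

Put $q=\theta^L$. In each part, first choose which blocks stay intact. Each pair of blocks is chosen with probability $q^2$, each single block with probability $q-2q^2$, and the empty set otherwise. Then sample the blocks independently, keeping each edge with probability $\theta$, conditioned on whether the block is intact.

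The events that the blocks are intact are pairwise independent and have probability $q$. Therefore the edges of any two blocks are kept independently with probability $\theta$. Also, every part loses an edge, so we obtain a forest. A path with at most $L$ edges meets at most two blocks, and meets $F^-$ in at most one subpath. This proves (i).

A path in the forest cannot contain an entire part. For given $x$ and $y$, this leaves at most one way for a connecting path to use the thread. It uses either the segment between $x$ and $y$, or up to two prescribed end segments together with a path between two prescribed nodes of $F^-$. The corresponding events are independent, and a segment with $k$ edges survives with probability at most $\theta^{\min\{k,L\}}$. Multiplying the bounds gives (ii). □

Define $\Lambda(x,y)=(-\theta)^{\mathrm{dist}_H(x,y)}$ if $\mathrm{dist}_H(x,y)\le L$, and $\Lambda(x,y)=0$ otherwise. For every $S\subseteq X$ with $|S|\le N^{1/5}$ there are random signs $\xi_x$ such that

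$$|\mathbb E\,\xi_x\xi_y-\Lambda(x,y)|\le\varepsilon\qquad(x,y\in S).\tag{2.1}$$

To see this, let $F$ consist of $S$ and a shortest path for each pair of $S$ at distance at most $L$. This graph has at most $\sqrt N$ nodes. Sample the forest of Lemma 2.2, and give each of its trees one of its two proper $\pm1$ colorings, uniformly and independently. By (i) and (ii), a pair at distance $k\le L$ is almost surely connected only through its chosen path, so its correlation is $(-\theta)^k$. Any other pair has correlation at most $\theta^L$ in absolute value.

Set $d(x,y)=1+3\varepsilon-\Lambda(x,y)$ for $x\ne y$, and $d(x,x)=0$. The function $1-\mathbb E\,\xi_x\xi_y$ satisfies the triangle inequality, so (2.1) applied to triples shows that $d$ is a metric. Its diameter is at most 3, and adjacent nodes of $H$ are at distance at least 2. We view $(X,d)$ as a complete graph with these edge lengths.

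The reduction follows the scheme of [15] and uses two further ingredients.

**Unique games [14].** An instance is a bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $\{1,\dots,R\}$ on each edge. A labeling $\ell$ satisfies the edge $(u,w)$ if $\ell(u)=\pi_{uw}(\ell(w))$. The conjecture states that for each $\zeta>0$ there is an $R$ for which the following two cases are NP-hard to distinguish: some labeling satisfies a fraction at least $1-\zeta$ of the edges, or no labeling satisfies more than a fraction $\zeta$.

**Low influences.** Give $X^R$ the uniform measure. For $g:X^R\to[0,1]$, let $I_i^{\le k}(g)$ be the sum of the squared Fourier coefficients of degree at most $k$ that involve coordinate $i$. This quantity is convex in $g$ and at most 1, and its sum over $i$ is at most $k$.

Let $\rho<1$ be the largest absolute value of a nontrivial eigenvalue of $T$. Dinur, Mossel, and Regev [9, Thm. 3.1] prove that for every $\varepsilon'>0$ there are $\delta>0$ and $k$, independent of $R$, with the following property. If $g,g':X^R\to[0,1]$ have means $m,m'$, and all their influences $I_i^{\le k}$ are below $\delta$, then

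$$\langle g,T^{\otimes R}g'\rangle\le\Gamma_\rho(m,m')+\varepsilon'.$$

Here $\Gamma_\rho(m,m')$ is the probability that two $\rho$-correlated standard Gaussians fall below their $m$- and $m'$-quantiles. Gaussian hypercontractivity [18, Chap. 11] gives $\Gamma_\rho(m,m')\le(mm')^{1/(1+\rho)}$. Taking $\varepsilon'=\varepsilon/N^2$ and using $\rho\le\frac13$, we obtain

$$\langle g,T^{\otimes R}g'\rangle\le(mm')^{3/4}+\varepsilon/N^2.\tag{2.2}$$

**PROPOSITION 2.3.** *Assume the Unique Games Conjecture. Consider the discrete model on the fixed graph $(X,d)$, with $\alpha=0$ and $\sum\beta_{ij}=1$. It is NP-hard to distinguish an optimum of at least $2-6\varepsilon$ from an optimum of at most $1+8\varepsilon$.*

*Proof.* Take a unique game with $\zeta<\varepsilon\delta^2/(4Nk)$, where we may assume $\delta\le1$. Create a facility for each pair $(w,x)\in W\times X^R$.

Choose a uniform edge $(u,w)$, and then a uniform edge $(u,w')$ at the same node $u$. Choose $x\in X^R$ uniformly, and choose $y$ from the row of $T^{\otimes R}$ indexed by $x$. Let $\beta$ be the distribution of the pair of facilities

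$$(w,\,x\circ\pi_{uw}),\qquad(w',\,y\circ\pi_{uw'}),$$

where $(x\circ\pi)_i=x_{\pi(i)}$. Since $N$ and $R$ are constants, the construction is polynomial.

Suppose that $\ell$ satisfies a fraction at least $1-\zeta$ of the edges. Place the facility $(w,x)$ at $x_{\ell(w)}$. When both chosen edges are satisfied, the two facilities are at $x_{\ell(u)}$ and $y_{\ell(u)}$. These are adjacent in $H$ with probability at least $1-\varepsilon$. The value is therefore at least $2(1-3\varepsilon)$.

Next suppose that no labeling satisfies more than a fraction $\zeta$, and consider any placement. Let $f_{w,a}(x)$ be the indicator that $(w,x)$ is placed at $a\in X$. Let $g_{u,a}(x)$ be the average of $f_{w,a}(x\circ\pi_{uw})$ over the edges at $u$. The numbers

$$q_u(a,b)=\langle g_{u,a},T^{\otimes R}g_{u,b}\rangle$$

are nonnegative and sum to one. The value of the placement is at most

$$1+3\varepsilon-\mathbb E_u\sum_{a,b}\Lambda(a,b)\,q_u(a,b).\tag{2.3}$$

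Call $u$ *influential* if $I_i^{\le k}(g_{u,a})\ge\delta$ for some $a$ and $i$, and label such a $u$ by $i$. For each $w$, list the coordinates that have influence at least $\delta/2$ on some $f_{w,a}$. The list has at most $2Nk/\delta$ members. Label $w$ by a random member, if there is one.

By convexity, $\pi_{uw}^{-1}(i)$ is on the list of $w$ for a fraction at least $\delta/2$ of the edges at an influential $u$. An edge at such a node is thus satisfied with probability at least $\delta^2/(4Nk)$. By the choice of $\zeta$, the node $u$ is influential with probability less than $\varepsilon$.

Fix a node $u$ that is not influential. Let $m_a$ be the mean of $g_{u,a}$, so that $\sum_am_a=1$, and let $S=\{a:m_a\ge N^{-1/5}\}$. For a pair $(a,b)\notin S^2$ we have $(m_am_b)^{3/4}\le N^{-1/20}(m_a+m_b)/2$. Each row of $\Lambda$ has at most $(2\Delta)^{L+1}\le N^{1/100}$ nonzero entries. By (2.2),

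$$\sum_{(a,b)\notin S^2}|\Lambda(a,b)|\,q_u(a,b)\le N^{-1/25}+\varepsilon\le2\varepsilon .$$

For the remaining pairs, take the signs in (2.1) and put $\Phi=\sum_{a\in S}\xi_ag_{u,a}$. Then $|\Phi|\le1$, and no eigenvalue of $T^{\otimes R}$ is below $-\varepsilon$. Hence

$$\sum_{a,b\in S}\Lambda(a,b)\,q_u(a,b)\ge\mathbb E_\xi\langle\Phi,T^{\otimes R}\Phi\rangle-\varepsilon\ge-2\varepsilon .$$

The sum in (2.3) is thus at least $-4\varepsilon$ for such a $u$, and it is at least $-1$ for every $u$. So the value is at most $1+8\varepsilon$. □

In the continuous model, interior points of edges could give better solutions. The next lemma embeds an arbitrary finite metric in a graph whose additional points are of almost no use. For probability distributions $\mu,\nu$ on $X$, write $d(\mu,\nu)=\sum\mu(x)\nu(y)d(x,y)$. We identify a point $x$ with the unit mass $\mathbf 1_x$.

**LEMMA 2.4.** *Let $(X,d)$ be any rational metric with $N$ points and diameter at most 3. Let $0<\varepsilon\le\frac14$ and $J=\lceil2\log_2(1/\varepsilon)\rceil$. There is a graph $G$ with at most $N^{J(J+1)}$ nodes, including $X$, such that $d_G\ge d$ on $X$. Moreover, each $a\in A(G)$ can be assigned a distribution $\mu_a$ on $X$ so that*

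$$d_G(a,b)\le d(\mu_a,\mu_b)+6\varepsilon\qquad(a,b\in A(G)).$$

*Proof.* Take $2J$ complete binary trees with levels $1,\dots,J$, the roots being at level 1. Call their leaves *cells*, and let $\Omega$ be the set of cells. The cells below a tree node of level $i$ form a *block* of level $i$. A map $w:\Omega\to X$ is *admissible* if it is nonconstant on at most $J$ blocks of each level.

The nodes of $G$ are the distributions of $w(\omega)$, where $w$ is admissible and $\omega$ is a uniform cell. Join distinct nodes $\mu,\nu$ by an edge of length $d(x,y)/|\Omega|$ when $\mu-\nu=(\mathbf 1_x-\mathbf 1_y)/|\Omega|$. All edges have length at most $\varepsilon$. For each $y\in X$, the function $\mu\mapsto d(\mu,y)$ changes along an edge by at most its length. Hence $d_G\ge d$ on $X$.

A *frame* consists of sets $S_1,\dots,S_{J-1}$ of $J$ blocks each, together with $S_J=\emptyset$. The set $S_1$ is chosen among the $2J$ roots, and $S_{i+1}$ among the $2J$ children of $S_i$. At each level, the candidates that are not chosen are called *free*. The free blocks partition $\Omega$, and there are $J(J+1)$ of them.

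A map is admissible exactly when it is constant on the free blocks of some frame. Indeed, the nonconstant blocks can be padded to a frame from the top down. A node of $G$ is therefore determined by $J$ labels from $X$ at each level below $J$ and $2J$ labels at level $J$. This gives the bound on the number of nodes.

Given a node $\mu$, generate a random map $w$ representing it from the top down. At each level, assign the labels of that level injectively and uniformly at random to the $2J$ candidates. The unlabeled candidates form $S_i$. For each fixed cell $\omega$, the value $w(\omega)$ has distribution $\mu$.

Generate $w'$ and $S_i'$ independently for a node $\nu$. The average $\bar d$ of $d(w(\omega),w'(\omega))$ over the cells has expectation $d(\mu,\nu)$. The probability that $S_i=S_i'$ for some $i<J$ is at most $J/\binom{2J}{J}\le J2^{-J}\le\varepsilon$. So we can fix an outcome with

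$$|S_i\cap S_i'|\le J-1\ \text{ for all } i,\qquad \bar d\le\frac{d(\mu,\nu)}{1-\varepsilon}\le d(\mu,\nu)+4\varepsilon .$$

We claim that $w$ can be changed into $w'$ through admissible maps, one cell at a time, changing each cell at most once. This gives $d_G(\mu,\nu)\le\bar d$, and the lemma follows by assigning to each interior point an endpoint of its edge.

Let $\ell(\omega)$ and $\ell'(\omega)$ be the levels of the free blocks containing $\omega$ in the two frames. The set $\{\ell\ge\ell'\}$ is a union of free blocks of $w$, and $w'$ is constant on each of them. Switch these blocks to $w'$ in order of decreasing level, switching the cells of each block from left to right. Suppose that a block of level $l$ is being switched, and consider the blocks of level $i$.

- Let $i<l$. A block outside $S_i$ lies in a free block of $w$ that is still untouched. So at most $J$ blocks are nonconstant.
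- Let $i\ge l$. Outside $S_i$, only the one partly switched block can be nonconstant. The cells of a block in $S_i\setminus S_i'$ satisfy $\ell>i\ge\ell'$, so they have all been switched, and $w'$ is constant on them. So at most $|S_i\cap S_i'|+1\le J$ blocks are nonconstant.

The same argument starts from $w'$ and switches the set $\{\ell'>\ell\}$ to $w$. Both sequences end at the same map, which proves the claim. □

**THEOREM 2.5.** *Assume the Unique Games Conjecture, and let $n$ be sufficiently large. There is a fixed graph with at most $n$ nodes on which it is NP-hard to approximate the discrete model within*

$$\tfrac12+C(\log\log n)^2/\log n .$$

*There is also such a graph for the continuous model, with ratio $\frac12+C(\log\log n)^4/\log n$. Both statements hold with $\alpha=0$.*

*Proof.* For the discrete model, use Proposition 2.3 with $N=n$.

For the continuous model, take $N=\lfloor\exp(c\log n/(\log\log n)^2)\rfloor$ and apply Lemma 2.4. Since $J=O(\log\log n)$, the graph has at most $n$ nodes when $c$ is small. Also, $\varepsilon=O((\log\log n)^4/\log n)$.

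A solution on $X$ loses no value in $G$. Conversely, given a solution on $A(G)$, move each facility independently from its point $a$ to a point drawn from $\mu_a$. The expected loss is at most $6\varepsilon$. Thus it is NP-hard to distinguish an optimum of at least $2-6\varepsilon$ from one of at most $1+14\varepsilon$. □

## 3. The approximation algorithm

Let $X\supseteq V$ now be any set of $N$ points of $A(G)$, called *sites*, scaled to have diameter 2. We first solve the problem with the facilities restricted to sites. Put

$$K=1-d,\qquad\eta=2-d .$$

Throughout, $\varepsilon$ is below a sufficiently small absolute constant $\varepsilon_0$, and $\varepsilon^{-1/4}$ is an integer.

The *spread* of a distribution $\mu$ on $X$ is $d(\mu,\mu)$. A *pair distribution* is a symmetric nonnegative matrix $Q$ whose entries sum to one. Define

$$\gamma(Q)=\max\Big\{-\sum_{x,y}Q(x,y)\langle u_x,u_y\rangle:\ \|u_x\|\le1\text{ for all }x\Big\}.$$

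This semidefinite program measures how far a cut can beat a random cut. Its value is convex in $Q$.

For a pair distribution $Q$ on $X$, let $\pi$ be its marginal. On the support of $\pi$, let $P(x,y)=Q(x,y)/\pi(x)$ be the associated reversible walk. The *test distributions* of $Q$ are the following:

1. the uniform distributions on four sites, with repetitions allowed;
2. for all $x,x'$ in the support of $\pi$ and $0\le t\le\varepsilon^{-2}$, a mixture of $\mathbf 1_{x'}$ and $P^t(x,\cdot)$ of largest spread.

They can be listed in time polynomial in the input size and $1/\varepsilon$.

Call $X$ *$\varepsilon$-good* if every pair distribution with $\sum Q(x,y)\eta(x,y)\le\varepsilon$ has either a test distribution of spread greater than $1+\varepsilon$, or $\gamma(Q)>3\varepsilon^{1/4}$.

**LEMMA 3.1.** *Suppose that every uniform distribution on four sites has spread at most $1+\varepsilon$. Then, for all sites $x,x',y,y'$,*

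$$|K(x,y)+K(x',y)|\le8\varepsilon+2\eta(x,x')+\eta(y,y').\tag{3.1}$$

*Proof.* Put $s(z)=K(x,z)+K(x',z)$. The triangle inequality gives $s(z)\le\eta(x,x')$ for all $z$. The hypothesis for $x,x',y,y'$ reads

$$2\eta(x,x')+2\eta(y,y')+2s(y)+2s(y')\ge-16\varepsilon .$$

Substituting the upper bound on $s(y')$ gives the required lower bound on $s(y)$. □

The next lemma is the main step. If no test distribution has a large spread, the walk remembers the parity of time for about $\varepsilon^{-1}\log(1/\varepsilon)$ steps. If there is also no good cut, each of these steps must disperse the walk by a factor $\varepsilon^{-\Omega(1)}$. This accounts for the two logarithms. Positivity along random walks was used for cuts in [19], and telescoping over walk lengths was used in [2].

**LEMMA 3.2.** *If $\varepsilon\log N\le10^{-5}\log^2(1/\varepsilon)$, then $X$ is $\varepsilon$-good.*

*Proof.* Suppose that $\sum Q\eta\le\varepsilon$ and that all test distributions have spread at most $1+\varepsilon$. Let $y_0,y_1,\dots$ be the stationary walk. Applying (3.1) to $(y_t,y_{t+1},y_0,y_1)$ gives

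$$\mathbb E\,|K(y_0,y_t)+K(y_0,y_{t+1})|\le11\varepsilon\qquad(t\ge0).\tag{3.2}$$

*The walk remembers parity.* Put $k(t)=\mathbb E K(y_0,y_t)$. Since $k(0)=1$, (3.2) gives $k(t)\ge1-11\varepsilon t$ for even $t$.

Suppose that $t\le\varepsilon^{-2}$ and $a=k(t)\ge0$. Draw $(x,x')$ from $Q$, and consider the distribution $(a\mathbf 1_{x'}+P^t(x,\cdot))/(1+a)$. Its spread is at most $1+\varepsilon$. Averaging this inequality and using reversibility, we get

$$a^2+2a\,k(t+1)+k(2t)\ge-4\varepsilon .$$

Since $k(t+1)\le-a+11\varepsilon$, it follows that

$$k(2t)\ge k(t)^2-26\varepsilon.\tag{3.3}$$

Choose an even $t_0$ between $1/(50\varepsilon)$ and $1/(44\varepsilon)$, so that $k(t_0)\ge\frac34$. Put $\kappa=\varepsilon^{1/30}$, and let $j$ be the largest integer with $2^{-2^j}\ge\kappa$. Because $\frac34\kappa\ge26\varepsilon$, induction with (3.3) gives $k(2^it_0)\ge\frac32\,2^{-2^i}$ for $0\le i\le j$. Thus $m=2^jt_0$ satisfies

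$$k(m)\ge\kappa,\qquad\frac{\log(1/\varepsilon)}{2100\,\varepsilon}\le m\le\varepsilon^{-2}.\tag{3.4}$$

*Constructing the vectors.* Consider the martingale

$$M_t=\mathbb E[K(y_0,y_m)\mid y_0,\dots,y_t],\qquad t\ge0 .$$

It satisfies $|M_t|\le1$, and hence $\sum_t\mathbb E(M_{t+1}-M_t)^2\le1$. For each fixed $t$ with $0\le t<m$, define

$$\phi(z,x)=\sum_wP^{m-t}(x,w)K(z,w),\qquad\psi(z,x)=\sqrt{\tfrac12\big(P^t(x,z)+P^{t+1}(x,z)\big)}.$$

Let $u_x$ be the vector with coordinates $\psi(z,x)\phi(z,x)$, indexed by $z$. Then $\|u_x\|\le1$. By the symmetry of $Q$, these vectors show that $\gamma(Q)\ge G_t-E_t$, where

$$G_t=\sum_{x,y,z}Q(x,y)\,\psi(z,x)\psi(z,y)\,\phi(z,x)^2,$$

$$E_t=\tfrac12\sum_{x,y,z}Q(x,y)\,\psi(z,x)\psi(z,y)\,\big(\phi(z,x)+\phi(z,y)\big)^2.$$

We estimate the averages of $E_t$ and $G_t$ over $t$. By reversibility, $Q(x,y)P^r(x,z)$ is the probability that $(y_0,y_r,y_{r+1})=(z,x,y)$.

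*The error term.* The inequality $2\psi(z,x)\psi(z,y)\le\psi(z,x)^2+\psi(z,y)^2$ and symmetry give

$$E_t\le\tfrac14\sum_{s=0}^1\mathbb E\big(\phi(y_0,y_{t+s})+\phi(y_0,y_{t+s+1})\big)^2.$$

For $s=0,1,2$, the Markov property gives

$$\phi(y_0,y_{t+s})=\mathbb E[K(y_0,y_{m+s})\mid y_0,\dots,y_{t+s}]=(-1)^sM_{t+s}+e_s,$$

where $|e_s|\le2$ and, by (3.2), $\mathbb E|e_s|\le22\varepsilon$. Each of the two expectations in the bound on $E_t$ is therefore at most $3\,\mathbb E(M_{t+s+1}-M_{t+s})^2+264\varepsilon$. Consequently

$$\frac1m\sum_{t<m}E_t=O(1/m+\varepsilon)=O(\varepsilon).\tag{3.5}$$

*The main term.* Put $r_t=P^t(y_t,y_0)$. Then $r_0=1$, and $r_t>0$ almost surely. Since $\psi(z,x)\psi(z,y)\ge\frac12\sqrt{P^t(x,z)P^{t+1}(y,z)}$, we have

$$G_t\ge\tfrac12\,\mathbb E\Big[M_t^2\sqrt{r_{t+1}/r_t}\Big].$$

The ratios telescope, so the inequality of arithmetic and geometric means yields

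$$\frac1m\sum_{t<m}G_t\ge\tfrac12\,\mathbb E\Big[r_m^{1/(2m)}\min_{t<m}M_t^2\Big].$$

Stop the martingale when it first falls below $\kappa/2$, or at time $m$. Since $\mathbb EM_0\ge\kappa$ and $M_t\le1$, it stays at least $\kappa/2$ throughout with probability at least $\kappa/2$.

Given $y_m$, the point $y_0$ has distribution $P^m(y_m,\cdot)$. Hence $r_m<\kappa/(4N)$ with probability at most $\kappa/4$. It follows that

$$\frac1m\sum_{t<m}G_t\ge\frac{\kappa^3}{32}\Big(\frac{\kappa}{4N}\Big)^{1/(2m)}.$$

By (3.4) and the hypothesis of the lemma, $\log(4N/\kappa)/(2m)\le\frac1{10}\log(1/\varepsilon)$. Together with (3.5), this gives

$$\gamma(Q)\ge\varepsilon^{1/5}/32-O(\varepsilon)>3\varepsilon^{1/4}.\qquad\square$$

We turn to the algorithm. We may assume that $\beta$ is symmetric with zero diagonal. Let $W_\alpha$ and $W_\beta$ be the sums of the $\alpha$-weights and of the $\beta$-weights, scaled so that $W_\alpha+W_\beta=1$.

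A *candidate* is a list of distributions $\mu_1,\dots,\mu_p$ on $X$. Its value is the expectation of (1.1) when each $x_j$ is drawn independently from $\mu_j$. The rounding in Step 2 is the truncation method of [1] and [7].

**ALGORITHM 3.3.**

*Step 0.* Find sites $a,b$ at distance 2, and put $\nu=\frac12(\mathbf 1_a+\mathbf 1_b)$. Form the candidate with all $\mu_j=\nu$.

*Step 1.* Let the site $z_j$ maximize $\sum_i\alpha_{ij}d(v_i,z_j)$. Form the candidate $\mu_j=\frac78\nu+\frac18\mathbf 1_{z_j}$. If $W_\beta=0$, go to Step 4.

*Step 2.* Put $B=\beta/W_\beta$, $g=\varepsilon^{1/4}$, and $\tau=8/g$. Compute feasible vectors $u_j$ attaining $\gamma(B)$ to within $g$. Take a four-wise independent family of sign vectors that has polynomial size and is closed under negation. For each member $s$, let $\bar Z_j$ be the truncation of $Z_j=\langle s,u_j\rangle$ to $[-\tau,\tau]$. Form the candidate supported on $\{a,b\}$ with $\mu_j(a)=\frac12(1+\bar Z_j/\tau)$.

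*Step 3.* Among the pair distributions on $X$ with $\sum Q\eta\le\varepsilon$, find one that minimizes $\gamma(Q)$ to within $g$. Let $\mu$ be its test distribution of largest spread. While some site $z$ has $d(\mu,z)>d(\mu,\mu)+\varepsilon$, replace $\mu$ by $(1-\frac\varepsilon4)\mu+\frac\varepsilon4\mathbf 1_z$. Form the candidate with all $\mu_j=\mu$.

*Step 4.* Take the best candidate. Fix the facilities one at a time without decreasing the conditional expectation of (1.1).

The convex programs in Steps 2 and 3 can be solved to the stated accuracy by the ellipsoid method [11]. With $\lambda=\varepsilon/4$, an iteration in Step 3 increases the spread by at least $2\lambda(1-\lambda)\varepsilon-2\lambda^2\ge\varepsilon^2/4$. So there are $O(\varepsilon^{-2})$ iterations, and the running time is polynomial in the input size, $N$, and $1/\varepsilon$.

**PROPOSITION 3.4.** *If $X$ is $\varepsilon$-good, Algorithm 3.3 gives a $(\frac12+\frac\varepsilon{40})$-approximation to the problem restricted to $X$.*

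*Proof.* We have $d(\nu,\nu)=1$ and $d(\nu,z)\ge1$ for every site $z$. So Step 0 has value at least 1, which suffices if the optimum is at most $2-\varepsilon/10$.

Otherwise let $x_1^*,\dots,x_p^*$ be optimal. The $\alpha$-part of its value is at least $2W_\alpha-\varepsilon/10$, and the $\beta$-part is at least $2W_\beta-\varepsilon/10$. The optimum is at most 2, so it is enough to find a candidate of value at least $1+\varepsilon/20$.

*Case 1: $W_\alpha\ge\frac14$.* The candidate of Step 1 has value at least

$$\tfrac78W_\alpha+\tfrac18\big(2W_\alpha-\tfrac{\varepsilon}{10}\big)+\big(1-\tfrac1{64}\big)W_\beta\ \ge\ 1+\tfrac1{64}-\tfrac{\varepsilon}{80}.$$

*Case 2: $W_\alpha<\frac14$ and $\gamma(B)\ge2g$.* Average over the sign vectors of Step 2. We have $\mathbb EZ_iZ_j=\langle u_i,u_j\rangle$ and $\mathbb EZ_j^4\le3$. Hence $\mathbb E(Z_j-\bar Z_j)^2\le3/\tau^2$. By the Cauchy–Schwarz inequality, truncation changes $\mathbb EZ_iZ_j$ by at most $2\sqrt3/\tau\le g/2$. Therefore

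$$\sum_{i,j}B_{ij}\,\mathbb E\bar Z_i\bar Z_j\le-g/2 .$$

Now $d(\mu_i,\mu_j)=1-\bar Z_i\bar Z_j/\tau^2$, and the average of each $\mu_j$ is $\nu$. So some candidate has value at least $1+W_\beta g^3/128$, which exceeds $1+\varepsilon/20$.

*Case 3: $W_\alpha<\frac14$ and $\gamma(B)<2g$.* Let $Q^*$ be the image of $B$ under the map $j\mapsto x_j^*$. Then $\sum Q^*\eta\le\varepsilon/(10W_\beta)\le\varepsilon$ and $\gamma(Q^*)\le\gamma(B)$. Thus Step 3 finds a $Q$ with $\gamma(Q)\le3g$.

Since $X$ is $\varepsilon$-good, the final distribution $\mu$ has spread $e>1+\varepsilon$. The stopping rule and the triangle inequality give $d(v_i,\mu)\ge d(v_i,x_j^*)-e-\varepsilon$. The candidate therefore has value at least

$$2W_\alpha-\tfrac{\varepsilon}{10}-W_\alpha(e+\varepsilon)+W_\beta e\ \ge\ 1+(W_\beta-2W_\alpha)\varepsilon-\tfrac{\varepsilon}{10}\ \ge\ 1+\tfrac{\varepsilon}{20}.\qquad\square$$

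**THEOREM 3.5.** *On graphs with $n\ge3$ nodes, both the discrete and the continuous $p$-Maxisum problems have a deterministic polynomial algorithm with ratio at least*

$$\tfrac12+c(\log\log n)^2/\log n .$$

*Proof.* Take the largest allowed $\varepsilon\le c_1(\log\log n)^2/\log n$, where $c_1$ is a small constant. In the discrete model let $X=V$. In the continuous model divide every edge into $\varepsilon^{-2}$ equal pieces, and let $X$ consist of their endpoints.

In both cases $N\le n^2\varepsilon^{-2}$. Also $\log(1/\varepsilon)\ge\frac12\log\log n$, so the hypothesis of Lemma 3.2 holds when $c_1$ is small. Proposition 3.4 now settles the discrete model.

For the continuous model, let $D$ be the diameter of $A(G)$. The midpoint of an edge is at distance half its length from either end, so no edge is longer than $2D$. Thus every point is within $\varepsilon^2D$ of a site, and moving the facilities to sites loses at most $2\varepsilon^2D$. The optimum is at least $D/2$, by the coin-tossing rule. The resulting ratio is at least

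$$\big(\tfrac12+\tfrac\varepsilon{40}\big)(1-4\varepsilon^2)\ge\tfrac12+\tfrac\varepsilon{50}.\qquad\square$$

## 4. Graphs with an excluded minor

On planar graphs, and more generally on graphs with an excluded minor, the same algorithm beats $\frac12$ by an amount independent of $n$.

We use the padded decompositions of Conroy and Filtser [8, Thm. 2] in the following form. The nodes of a $K_h$-minor-free graph with arbitrary edge lengths have a random partition into parts of diameter at most 1, in which any two nodes $x,y$ are separated with probability at most $C_0\,d(x,y)\log h$. Here $C_0$ is an absolute constant.

**THEOREM 4.1.** *For every fixed $h\ge3$, both models have a deterministic polynomial algorithm with ratio at least $\frac12+c/\log h$ on graphs with no $K_h$ minor.*

*Proof.* Take the largest allowed $\varepsilon\le c_1/\log h$, and choose the sites as in Theorem 3.5. Subdividing edges creates no $K_h$ minor, so the random partition is available on $X$. It suffices to show that $X$ is $\varepsilon$-good.

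Suppose that $\sum Q\eta\le\varepsilon$ and that all test distributions have spread at most $1+\varepsilon$. Let $\bar x$ be a site farthest from $x$, so that $\eta(x,\bar x)\le\eta(x,y)$ for all $y$. Applying (3.1) to $(x,\bar x,y,x)$ gives

$$d(\bar x,y)\le8\varepsilon+4\eta(x,y).$$

Sample the partition, and give each part an independent uniform number in $[0,1]$. Let $\chi(x)$ be the number of the part containing $x$, and put $u_x=\operatorname{sign}(\chi(x)-\chi(\bar x))$.

Draw $(x,y)$ from $Q$. Suppose that $d(x,y)>1$, that $\bar x$ lies in the part of $y$, and that $\bar y$ lies in the part of $x$. Then $u_xu_y=-1$ almost surely. One of these three conditions fails with probability at most $\varepsilon+24C_0\varepsilon\log h$, which is at most $\frac14$ when $c_1$ is small. Hence $\gamma(Q)\ge\frac12>3\varepsilon^{1/4}$. □

**COROLLARY 4.2.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Consider either model on a minor-closed class of graphs, with arbitrary edge lengths. There is a polynomial algorithm with a constant ratio greater than $\frac12$ if and only if the class excludes some graph.*

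*Proof.* Combine Theorems 2.5 and 4.1. □

*Remark* 4.3. A graph with fewer than $h$ nodes has no $K_h$ minor. Under the conjecture, Theorem 2.5 therefore shows that the term $c/\log h$ is best possible up to a factor $O((\log\log h)^2)$ in the discrete model, and $O((\log\log h)^4)$ in the continuous model.

## 5. Summary

We have studied how far the diameter rule for the general $p$-Maxisum problem can be improved. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the best polynomial ratio for the discrete model on $n$ nodes is

$$\frac12+\Theta\Big(\frac{(\log\log n)^2}{\log n}\Big).$$

The algorithm is unconditional, and it has the same guarantee in the continuous model. There our hardness bound is weaker by a factor $(\log\log n)^2$ in the second term. This loss comes from the size of the graph in Lemma 2.4, and we have not closed the gap.

Excluding a minor restores a constant gain over $\frac12$. The constants in our proofs are very small, and we have not optimized them. Finding the best ratio on trees remains open.

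## REFERENCES

[1] N. ALON AND A. NAOR, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput., 35 (2006), pp. 787–803.

[2] S. ARORA, B. BARAK, AND D. STEURER, *Subexponential algorithms for unique games and related problems*, J. ACM, 62 (2015), article 42.

[3] S. ARORA, B. BOLLOBÁS, L. LOVÁSZ, AND I. TOURLAKIS, *Proving integrality gaps without knowing the linear program*, Theory Comput., 2 (2006), pp. 19–51.

[4] A. CEVALLOS, F. EISENBRAND, AND R. ZENKLUSEN, *Max-sum diversity via convex programming*, arXiv:1511.07077, 2015.

[5] M. CHARIKAR, K. MAKARYCHEV, AND Y. MAKARYCHEV, *Integrality gaps for Sherali–Adams relaxations*, in Proc. 41st ACM STOC, 2009.

[6] ———, *Local global tradeoffs in metric embeddings*, SIAM J. Comput., 39 (2010), pp. 2487–2512.

[7] M. CHARIKAR AND A. WIRTH, *Maximizing quadratic programs: Extending Grothendieck's inequality*, in Proc. 45th IEEE FOCS, 2004.

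[8] J. CONROY AND A. FILTSER, *How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs*, arXiv:2504.00278, 2025.

[9] I. DINUR, E. MOSSEL, AND O. REGEV, *Conditional hardness for approximate coloring*, SIAM J. Comput., 39 (2009), pp. 843–873; theorem numbering as in arXiv:cs/0504062.

[10] M. X. GOEMANS AND D. P. WILLIAMSON, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM, 42 (1995), pp. 1115–1145.

[11] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[12] R. HASSIN, S. RUBINSTEIN, AND A. TAMIR, *Approximation algorithms for maximum dispersion*, Oper. Res. Lett., 21 (1997), pp. 133–137.

[13] J. HÅSTAD, *Every 2-CSP allows nontrivial approximation*, Comput. Complexity, 17 (2008), pp. 549–566.

[14] S. KHOT, *On the power of unique 2-prover 1-round games*, in Proc. 34th ACM STOC, 2002.

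[15] S. KHOT, G. KINDLER, E. MOSSEL, AND R. O'DONNELL, *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput., 37 (2007), pp. 319–357.

[16] J. KLEINBERG AND É. TARDOS, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[17] V. NAGARAJAN AND M. SVIRIDENKO, *On the maximum quadratic assignment problem*, Math. Oper. Res., 34 (2009), pp. 859–868.

[18] R. O'DONNELL, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] R. O'DONNELL AND T. SCHRAMM, *Sherali–Adams strikes back*, in Proc. 34th Computational Complexity Conference, 2019.

[20] OPENAI, *The Unique Games Theorem*, preprint, github.com/openai/math, September 2026.

[21] P. RAGHAVENDRA, *Optimal algorithms and inapproximability results for every CSP?*, in Proc. 40th ACM STOC, 2008.

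[22] A. TAMIR, *Obnoxious facility location on graphs*, SIAM J. Discrete Math., 4 (1991), pp. 550–567.

[23] J. A. TROPP, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.
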